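# Prediction Flips on Unlabeled Data Can Give Instance-Optimal Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

The frequency with which a prediction changes during training is a useful label-free confidence score. We ask whether such a score can be optimal, and how much unlabeled data can add to confidence estimation. We answer both questions for hypothesis classes of finite dimension $d$ that contain the Bayes classifier, under Massart noise. Quality is the area under the risk–coverage curve (AURC), measured against the Bayes classifier.

Our benchmark is an oracle that knows the input distribution, knows the target up to disagreement $1/n$, and sees $n$ clean labels. We give a multiplicative-weights procedure that keeps trying to flip its most consistent unlabeled predictions. With $\tilde O(dn)$ labels and $m$ unlabeled points, its randomly stopped and clipped consistency score has expected AURC within a universal constant factor of the oracle's, plus $O(d\log m/m)$. This holds on every instance, with high probability over the labels.

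Without unlabeled data, the worst-case factor lost to the oracle is the square root of a covering number of disagreement regions, up to a $d\log(dn)$ factor in its argument. For linear classifiers in fixed dimension $k$, this is $n^{\lfloor k/2\rfloor/2}$ up to logarithms. For $k\ge4$ there are instances on which unlabeled data lower the AURC from about $1/n$ to $1/n^2$. For the error rate, the corresponding factor is at most a constant.

## 1 Introduction

A classifier used in diagnosis or driving must indicate which of its predictions need checking. It does so through a confidence score. The AURC measures how well that score places mistakes below correct predictions (Geifman et al., 2019).

Several successful scores come from the training trajectory (Moon et al., 2020; Rabanser et al., 2025). Li, Hu and Chen (2023) brought unlabeled data into this approach. They call a point consistent if successive checkpoints rarely change its predicted label, and they feed consistency back into training through pairs of points. Their theorem shows that a small ranking loss makes the network's AURC close to that of consistency. The evidence that consistency is itself a good score is experimental.

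However, there is reason to doubt that unlabeled data can help without a cluster or manifold assumption. For accuracy in the realizable setting, even full knowledge of the input distribution saves at most a factor $O(d\log(1/\varepsilon))$ in labels (Darnstädt et al., 2013).

In this paper we show that confidence behaves differently. We assume that the class contains the Bayes classifier and that the noise satisfies Massart's condition. We assume nothing about the input distribution or its relation to the target. Throughout, $\tilde O$ hides logarithms and the dependence on the noise margin.

1. **Consistency can be optimal (Theorem 1).** We determine the local minimax AURC at scale $1/n$ up to universal constants. A training procedure driven by consistency attains it with $\tilde O(dn)$ labels, up to an additive $O(d\log m/m)$.
2. **The value of unlabeled data (Theorem 2).** We define a combinatorial quantity $M(s)$ of the class. Every supervised learner loses a factor $\Omega(\sqrt{M(\lfloor n/3\rfloor)})$ on some instance, however many labels it has. With $\tilde O(d^2n)$ labels, a simple one loses at most $O(\sqrt{M(\tilde O(dn))})$.
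3. **Linear classifiers (Theorem 3).** In fixed dimension $k$, $M(s)=\Theta(s^{\lfloor k/2\rfloor})$. Up to logarithms, the largest gain is therefore $1$ on the line, $\sqrt n$ in dimensions two and three, and $n$ in dimensions four and five.

The lower bound applies to any score that only records flips along a trajectory trained on labeled data. To obtain the gain from flips, the unlabeled points must influence training. Our procedure is one way to arrange this. It is neither SGD nor the ranking loss of Li et al., and we prove no guarantee for that loss.

**Related work.** The closest work is that of Zhang and Chaudhuri (2014). Given candidate classifiers, an unlabeled pool and one error level, their linear program has the best coverage among rules that guarantee this error for all candidates. Balsubramani (2016) solves a related game for ensembles. Goldwasser et al. (2020) decide where to abstain by searching for classifiers that disagree on unlabeled test points. We share their use of an adversarial classifier. What we add is a single score for unseen points, a statistical lower bound that it matches on each instance, and a comparison with all supervised learners.

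The value of the marginal for accuracy is studied by Ben-David et al. (2008), Golovnev et al. (2019), Göpfert et al. (2019), and Dughmi and Pour (2026). Its role in sequential abstention under adversarial injections is studied by Goel et al. (2023) and Yu and Blanchard (2026).

We borrow covers from Benedek and Itai (1991), multiplicative weights from Littlestone and Warmuth (1994), and the local minimax viewpoint from work such as Cai and Low (2015). Our supervised baseline is the disagreement rule of El-Yaniv and Wiener (2010). Pairwise and rank-weighted forms of the AURC appear in Franc et al. (2023) and Zhou et al. (2024).

## 2 Consistency and the Best Possible Confidence

**Setting.** Let $\mathcal H$ be a class of classifiers $\mathcal X\to\{1,\dots,K\}$. We assume that it induces at most $(2t)^d$ labelings on any $t\ge1$ points, where $d\ge1$. For $K=2$, Sauer's lemma lets us take $d$ to be the VC dimension. We make the usual measurability assumptions.

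An *instance* is an input distribution $P$ together with a target $h^*\in\mathcal H$. Labels satisfy Massart's condition (Massart and Nédélec, 2006) with a known $\beta\in(0,1]$:
$$\Pr(Y=h^*(x)\mid x)\ge\Pr(Y=y\mid x)+\beta\qquad\text{for all }y\ne h^*(x).$$
The case $\beta=1$ is noise-free. A learner receives $N$ labeled and $m$ unlabeled independent examples. It returns a classifier $f$ and a real-valued score $\kappa$, and it is *supervised* if $m=0$.

Write $\rho(h,h')=P(h\ne h')$ and $B(h,r)=\{g\in\mathcal H:\rho(g,h)\le r\}$. For $V\subseteq\mathcal H$, let $\mathrm{DIS}(V)$ be the set of points on which two members of $V$ disagree. The points $X,X'$ are independent draws from $P$. The letters $c,C$ denote positive constants, which are universal unless we say otherwise.

**Definition of AURC.** Let $U$ be the quantile of $X$ when points are sorted by decreasing $\kappa$, with ties broken uniformly at random. Then $U$ is uniform on $[0,1]$. For a target $h$,
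$$\mathrm{AURC}_h(f,\kappa)=\int_0^1\Pr\big(f(X)\ne h(X)\mid U\le u\big)\,du=\mathbb E\big[\mathbf 1\{f(X)\ne h(X)\}\ln(1/U)\big].$$
We drop the subscript when $h=h^*$. Suppose the noise replaces each label by a uniform one with probability $1-\beta$. Then the AURC on noisy labels equals $(1-\beta)(1-1/K)+\beta\,\mathrm{AURC}$, so we are measuring its reducible part.

Define
$$L_h(f,\kappa)=\Pr\big(f(X)\ne h(X),\ \kappa(X)\ge\kappa(X')\big),$$
and let $b(x,x')=\mathbf 1\{\kappa(x)>\kappa(x')\}+\frac12\mathbf 1\{\kappa(x)=\kappa(x')\}$. Since $\ln(1/u)\ge1-u$,
$$\mathrm{AURC}_h(f,\kappa)\ \ge\ \mathbb E\big[\mathbf 1\{f(X)\ne h(X)\}\,b(X,X')\big]\ \ge\ \tfrac12L_h(f,\kappa).\tag{1}$$

**Definition: training consistency.** Following Li et al., for checkpoints $g_0,g_1,\dots$ let
$$F_t(x)=\sum_{j=1}^t\mathbf 1\{g_j(x)\ne g_{j-1}(x)\},\qquad c_t(x)=1-F_t(x)/t,$$
with $F_0=0$ and $c_0=1$.

**Definition 2.1 (oracle).** Fix an instance and an integer $n\ge4$. Set
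$$R_n^*(P,h^*)=\inf_{\text{learners}}\ \sup_{h\in B(h^*,1/n)}\mathbb E\,\mathrm{AURC}_h.$$
Here the learner may depend on $P$ and $h^*$, and it receives $n$ examples labeled by $h$ without noise. Define $E_n^*$ in the same way, with the error $\rho(f,h)$ in place of the AURC.

The oracle has unlimited unlabeled data and faces only targets that $n$ labels cannot reliably distinguish from $h^*$. Its risk is at most the worst-case risk over $\mathcal H$ of any learner that knows $P$ and has $n$ labels.

**Definition 2.2.** For a finitely supported distribution $\mu$ on $\mathcal H$, let $q_\mu(x)=\mu\{g:g(x)\ne h^*(x)\}$. Set
$$\Psi_n(P,h^*)=\sup_{\mu\text{ on }B(h^*,1/n)}\mathbb E\min\{q_\mu(X),q_\mu(X')\}.$$
Thus $\Psi_n$ is large when nearby classifiers can make both points of a random pair uncertain.

**A deviation bound.** Let
$$\gamma(t,\delta)=\frac{2d\ln(4t)+\ln(16/\delta)}{t}.$$
Take $t$ independent examples from any distribution $\Pr$, with empirical distribution $\Pr_t$. With probability at least $1-\delta$,
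$$\Big|\sqrt{\Pr(A)}-\sqrt{\Pr\nolimits_t(A)}\Big|\le2\sqrt{\gamma(t,\delta)}\tag{2}$$
for all sets $A$ of the form $\{h(x)\ne h'(x)\}$ or $\{h(x)=y\ne h'(x)\}$ with $h,h'\in\mathcal H$. This follows from the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1), because these sets have at most $2(4t)^{2d}$ traces on $2t$ points.

## 3 Learning to Estimate Confidence: Challenging Consistent Predictions

A point can look consistent only because training never tested it. We therefore compare two unlabeled points at each step. If the first is at least as consistent as the second, we favor classifiers that would change its label and that remain plausible given the labeled data.

**Algorithm 1.** Let $m\ge7$ and $T=\lfloor(m-1)/3\rfloor$.

1. Let $f\in\mathcal H$ minimize the error on the labeled sample. Let $V$ consist of all $h\in\mathcal H$ that differ from $f$ on at most a fraction $100\gamma(N,\delta)/\beta^2$ of the labeled inputs.
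2. Take $T$ unlabeled points. Form $\mathcal C\subseteq V$ by keeping one classifier for each labeling that $V$ induces on them, with $f$ representing its own labeling. Give every member weight $1$, and set $g_0=f$.
3. For $t=1,\dots,T$:
   - Draw the checkpoint $g_t\in\mathcal C$ with probability proportional to its weight.
   - Take fresh unlabeled points $X_t,X_t'$. If $F_{t-1}(X_t)\le F_{t-1}(X_t')$, double the weight of every $g\in\mathcal C$ with $g(X_t)\ne g_{t-1}(X_t)$.
4. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$ and take one more unlabeled point $X_0$. Return $f$ and
$$\kappa(x)=\min\{c_\tau(x),c_\tau(X_0)\}.$$

The score is defined on all of $\mathcal X$, and the algorithm does not use $n$. The clipping in step 4 controls the large weight that the AURC places on very small coverages.

### 3.1 Theoretical Guarantee

**Theorem 1.** *For every instance and every $n\ge4$:*

*(a) $\Psi_n/64\le R_n^*\le24\,\Psi_n$.*

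*(b) Suppose $208\,\gamma(N,\delta)\le\beta^2/n$. With probability at least $1-\delta$ over the labeled sample, Algorithm 1 satisfies*
$$\mathbb E\big[\mathrm{AURC}(f,\kappa)\mid\text{labeled sample}\big]\le C\Big(R_n^*+\frac{d\ln m}{m}\Big)\qquad\text{and}\qquad\rho(f,h^*)\le8E_n^*.$$

The condition in (b) holds with $N=O\big(\beta^{-2}n\,(d\ln(dn/\beta)+\ln(1/\delta))\big)$ labels. Note that the bound on the error rate uses no unlabeled data.

*Proof.* We use three facts from Appendix A.1.

- **Lemma 1.** With probability at least $1-\delta$, we have $h^*\in V\subseteq B(h^*,208\gamma(N,\delta)/\beta^2)$.
- **Lemma 2.** Clipping a finitely valued score $\sigma$ at $\sigma(X_0)$ gives expected $\mathrm{AURC}_h$ at most $2L_h(f,\sigma)$.
- **Lemma 3.** We have $R_n^*\ge\Psi_n/64$, and $\rho(h,h^*)\le8E_n^*$ for every $h\in B(h^*,1/n)$.

The main claim concerns steps 2–4, run from any fixed $V\subseteq B(h^*,1/n)$ and $f\in V$. For every target $h\in V$,
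$$\mathbb E\,\mathrm{AURC}_h(f,\kappa)\le24\Psi_n+\frac{Cd\ln(2T)}{T}.\tag{3}$$
Together with Lemmas 1 and 3, this gives (b). The oracle can run these steps with $V=B(h^*,1/n)$, $f=h^*$ and arbitrarily large $T$, which gives the upper bound in (a). It remains to prove (3).

*Step 1: the weights.* Define
$$a_t=\mathbf 1\{F_{t-1}(X_t)\le F_{t-1}(X_t')\},\qquad G(g)=\sum_{t=1}^Ta_t\mathbf 1\{g(X_t)\ne g_{t-1}(X_t)\}.$$
Let $p_t$ be the fraction of the total weight that is doubled at step $t$. The final weight of $g$ is $2^{G(g)}$, and the final total weight is $|\mathcal C|\prod_t(1+p_t)$. Hence
$$G(g)\le\log_2|\mathcal C|+\tfrac32\sum_tp_t\qquad\text{for all }g\in\mathcal C.\tag{4}$$

*Step 2: counting flips.* Given the history before step $t$, the checkpoint $g_t$ and the pair $(X_t,X'_t)$ are independent. We may therefore use a single pair $(X,X')$, independent of the whole run, in every term:
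$$\mathbb E\sum_tp_t=\mathbb E\,\#\big\{t:\ F_{t-1}(X)\le F_{t-1}(X'),\ g_t(X)\ne g_{t-1}(X)\big\}.$$
Each counted step increases the flip count of $X$, so there are at most $F_T(X)$ such steps. They occur at distinct values of $F_{t-1}(X)$, all in $\{0,\dots,F_T(X')\}$. Their number is therefore at most $\min\{F_T(X),F_T(X')\}+1$.

Let $\mu$ be the empirical distribution of $g_0,\dots,g_T$. It is supported on $B(h^*,1/n)$. Every flip at $x$ involves a checkpoint that differs from $h^*$ at $x$, and each checkpoint takes part in at most two flips at $x$. Thus $F_T(x)\le2(T+1)q_\mu(x)\le4Tq_\mu(x)$, and
$$\mathbb E\sum_tp_t\le4T\Psi_n+1.\tag{5}$$

*Step 3: from flips to mistakes.* Let $\tilde h\in\mathcal C$ represent the labeling of $h$ in step 2. By (2) with failure probability $1/T$,
$$\mathbb E\,\rho(\tilde h,h)\le4\gamma(T,1/T)+1/T.$$
If $f$ and $\tilde h$ differ at $X_t$, at least one of them differs from $g_{t-1}$ there. Consequently
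$$\sum_{t=1}^T\mathbb E\,L_h(f,c_{t-1})=\mathbb E\sum_{t=1}^Ta_t\mathbf 1\{f(X_t)\ne h(X_t)\}\le\mathbb E\big[G(f)+G(\tilde h)\big]+T\,\mathbb E\,\rho(\tilde h,h).$$
By (4), (5) and $|\mathcal C|\le(2T)^d$, the right side is at most $12T\Psi_n+Cd\ln(2T)$. Dividing by $T$ averages over $\tau$, and Lemma 2 then gives (3). $\square$

The flip counts play two roles in this proof. They rank the test points. They also define a prior $\mu$ under which the oracle must incur a comparable loss.

## 4 The Value of Unlabeled Data

Theorem 1 shows that enough unlabeled data close the gap to the oracle, up to a constant. We now determine how large the gap can be without them.

### 4.1 General Classes

**Definition 4.1.** For $h_0\in\mathcal H$ and a finite nonempty set $S\subseteq\mathcal X$, let
$$V_S=\{h\in\mathcal H:h=h_0\text{ on }S\}.$$
Let $Q$ be a finitely supported distribution on $\mathrm{DIS}(V_S)$. The *width* of $(h_0,S,Q)$ is
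$$\Lambda=\Big(\sup_{h\in V_S}Q(h\ne h_0)\Big)^{-1}\ge1.$$
Let $M(s)$ be the supremum of the widths with $|S|\le s$, or $0$ if there is no such triple.

This is a fractional covering number. It counts the consistent classifiers needed to account for a disagreement region left by $s$ labels.

**Theorem 2.** *Let $n\ge4$.*

*(a) Let $M$ be any finite number with $1\le M\le M(\lfloor n/3\rfloor)$. For every $N$ and every supervised learner, there is a noise-free instance with $R_n^*>0$ on which*
$$\mathrm{AURC}\ge\frac{\sqrt M}{1000}\,R_n^*\qquad\text{with probability at least }1/5.$$

*(b) Let $s=O(dn\ln(dn))$ be the least integer with $4\gamma(s,1/4)\le1/n$, and suppose $208\,\gamma(N,\delta)\le\beta^2/(8s)$. Take $f$ and $V$ from step 1 of Algorithm 1, and set $\kappa(x)=\mathbf 1\{x\notin\mathrm{DIS}(V)\}$. On every instance, with probability at least $1-\delta$,*
$$\mathrm{AURC}(f,\kappa)\le\min\Big\{448\sqrt{M(s)}\;R_n^*,\ \ 8\sqrt{R_n^*}\Big\}.$$

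The proof is in Appendix A.2. The second bound in (b) says that unlabeled data can at best square the AURC, up to constants and the stated slack in labels.

The square root of $M$ has a simple source. Spread mass $D$ over a region of width $\Lambda$, and put extra mass $r$ on one of its points. A learner that knows this point ranks it last and pays about $r^2+D^2/\Lambda$. A supervised learner that never sees the point cannot single it out, and pays about $rD$. The ratio is largest at $r=D/\sqrt\Lambda$.

### 4.2 Linear Classifiers

**Theorem 3.** *For the binary classifiers $x\mapsto\mathbf 1\{\langle w,x\rangle+w_0>0\}$ on $\mathbb R^k$,*
$$M(s)=\Theta\big(s^{\lfloor k/2\rfloor}\big),$$
*with constants depending on $k$. Hence the worst-case factor in Theorem 2 lies between $c\,n^{\lfloor k/2\rfloor/2}$ and $C\,(n\ln n)^{\lfloor k/2\rfloor/2}$.*

The proof is in Appendix A.3. In high dimension, the largest ratios occur on instances with very small AURC. The next result shows polynomial gains at ordinary rates as well.

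**Corollary 4.** *Consider linear classifiers on $\mathbb R^k$ with noise-free labels. Let $N=\lceil C_kn\ln n\rceil$ with $C_k$ large enough, and let $n$ be large. Constants depend on $k$.*

*(a) Let $k\ge4$, and consider all instances with $R_n^*\le C/n^2$, for a large enough $C$. For every $m\ge0$, the minimax expected AURC over these instances lies between*
$$\frac{c}{N+m}\qquad\text{and}\qquad C'\Big(\frac1{n^2}+\frac{\ln(N+m)}{N+m}\Big).$$

*(b) Let $k=2$. There is a finite family of input distributions with the following properties. With $m=\lceil N^2\ln N\rceil$, Algorithm 1 has expected AURC at most $C/N^2$ for every distribution in the family and every linear target. Every supervised learner has expected AURC at least $c\sqrt n/N^2$ for some distribution in the family and some linear target.*

In (a), an unlabeled point is worth as much as a labeled one, up to logarithms, until the AURC has fallen from $1/n$ to $1/n^2$. In particular, the order $1/m$ in Theorem 1 cannot be improved in general. Part (b) allows all targets, so the gain does not depend on a link between inputs and labels.

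### 4.3 Other Classes

The *star number* $\mathfrak s$ (Hanneke and Yang, 2015) is the supremum of those $j$ for which there are $h_0,\dots,h_j\in\mathcal H$ and points $x_1,\dots,x_j$ such that, for $1\le i,l\le j$, we have $h_i(x_l)\ne h_0(x_l)$ exactly when $i=l$.

**Corollary 5.** *If $\mathfrak s<\infty$, then $M(s)\le\mathfrak s$ for all $s$. Otherwise $M(s)\ge cs/(d\ln 2s)$.*

So for a fixed class, the factor in Theorem 2 is either bounded or at least of order $\sqrt{n/\ln n}$. It can also be infinite: for indicators of at most one point of an infinite set, $M(1)=\infty$.

## 5 Conclusion

When the class contains the Bayes classifier and the noise satisfies Massart's condition, training consistency can be made an instance-optimal confidence score. It suffices that training challenge the predictions it currently trusts. Unlabeled data can then improve the AURC by a polynomial factor, and a covering number of the class determines the largest such factor.

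The results have limits. Algorithm 1 maintains up to $(2T)^d$ weights and uses a factor $\tilde O(d)$ more labels than the oracle. The separations are worst-case statements, proved on finitely supported distributions. We do not treat misspecified classes, or ranking by a noise level that varies with the input. Whether gradient training can achieve the same guarantee remains open.

## References

- A. Balsubramani. Learning to abstain from binary prediction. arXiv:1602.08151, 2016.
- S. Ben-David, T. Lu, D. Pál. Does unlabeled data provably help? *COLT*, 2008.
- G. Benedek, A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 1991.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- T. Cai, M. Low. A framework for estimation of convex functions. *Statistica Sinica*, 2015.
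- M. Darnstädt, H. Simon, B. Szörényi. Unlabeled data does provably help. *STACS*, 2013.
- S. Dughmi, A. Pour. Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346, 2026.
- R. El-Yaniv, Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 2010.
- V. Franc, D. Prusa, V. Voracek. Optimal strategies for reject option classifiers. *JMLR*, 2023.
- Y. Geifman, G. Uziel, R. El-Yaniv. Bias-reduced uncertainty estimation for deep neural classifiers. *ICLR*, 2019.
- S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.
- S. Goldwasser, A. Kalai, Y. Kalai, O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.
- A. Golovnev, D. Pál, B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. *ICML*, 2019.
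- C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin, R. Urner. When can unlabeled data improve the learning rate? *COLT*, 2019.
- S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- C. Li, X. Hu, C. Chen. Confidence estimation using unlabeled data. *ICLR*, 2023.
- N. Littlestone, M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- P. Massart, É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.
- P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 1970.
- J. Moon, J. Kim, Y. Shin, S. Hwang. Confidence-aware learning for deep neural networks. *ICML*, 2020.
- S. Rabanser et al. Selective prediction via training dynamics. *TMLR*, 2025.
- J. Yu, M. Blanchard. Distribution-free sequential prediction with abstentions. *COLT*, 2026.
- C. Zhang, K. Chaudhuri. Beyond disagreement-based agnostic active learning. *NeurIPS*, 2014.
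- H. Zhou, J. Van Landeghem, T. Popordanoska, M. Blaschko. A novel characterization of the population area under the risk coverage curve (AURC) and rates of finite sample estimators. arXiv:2410.15361, 2024.
- G. Ziegler. *Lectures on Polytopes*. Springer, 1995.

## A Appendix

Appendix A.1 proves the lemmas used for Theorem 1. Appendix A.2 proves Theorem 2, Appendix A.3 proves Theorem 3, and Appendix A.4 proves the corollaries.

### A.1 Detailed proof of the lemmas for Theorem 1

**Lemma 1.** *With probability at least $1-\delta$, step 1 gives $h^*\in V\subseteq B(h^*,208\gamma/\beta^2)$, where $\gamma=\gamma(N,\delta)$.*

*Proof.* Work on the event (2). Let $\varepsilon=\rho(f,h^*)$, and define
$$A=\{f(x)=y\ne h^*(x)\},\qquad A'=\{h^*(x)=y\ne f(x)\}.$$
Both sets have probability at most $\varepsilon$. The noise condition gives $\Pr(A')-\Pr(A)\ge\beta\varepsilon$.

Since $f$ minimizes the empirical error, $\Pr_N(A')\le\Pr_N(A)$. By (2), $\sqrt{\Pr(A')}-\sqrt{\Pr(A)}\le4\sqrt\gamma$. Multiplying by $\sqrt{\Pr(A')}+\sqrt{\Pr(A)}\le2\sqrt\varepsilon$ gives $\beta\varepsilon\le8\sqrt{\gamma\varepsilon}$. Thus $\sqrt\varepsilon\le8\sqrt\gamma/\beta$.

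By (2) again, the empirical disagreement of $f$ and $h^*$ is at most $100\gamma/\beta^2$, so $h^*\in V$. Likewise every $h\in V$ has $\rho(h,f)\le144\gamma/\beta^2$. The triangle inequality completes the proof. $\square$

**Lemma 2.** *Let $\sigma$ take finitely many values, let $X_0\sim P$, and let $\kappa=\min\{\sigma,\sigma(X_0)\}$. Then $\mathbb E_{X_0}\mathrm{AURC}_h(f,\kappa)\le2L_h(f,\sigma)$.*

*Proof.* List the level sets of $\sigma$ of positive probability in decreasing order of score. The $i$-th occupies the quantiles $(u_{i-1},u_i]$, where $u_0=0$. The AURC weights a mistake by the mean of $\ln(1/u)$ over the quantiles of its level set.

Fix $x$ in level $i$, and put $a=u_{i-1}$. If $X_0$ lies in a level $j\ge i$, clipping merges the first $j$ levels, and $x$ has weight $1-\ln u_j$. Otherwise $X_0$ lies in an earlier level. This has probability $a$, and $x$ then has weight at most $-\ln a$. With $0\ln0=0$, the expected weight of $x$ is at most
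$$\sum_{j\ge i}(u_j-u_{j-1})(1-\ln u_j)-a\ln a\ \le\ \int_a^1(1-\ln u)\,du-a\ln a\ =\ 2(1-a).$$
Finally, $1-a=\Pr(\sigma(X')\le\sigma(x))$. Integrate over the points where $f\ne h$. $\square$

**Lemma 3.** *We have $R_n^*\ge\Psi_n/64$, and $\rho(h,h^*)\le8E_n^*$ for all $h\in B(h^*,1/n)$.*

*Proof.* Fix a learner, its internal randomness, and a distribution $\mu$ on $B(h^*,1/n)$. Write $q=q_\mu$. Let the target be $h^*$ with probability $1/2$, and a draw from $\mu$ otherwise.

Let $S$ be the $n$ sampled inputs, and let $V_S$ be the set of classifiers agreeing with $h^*$ on $S$. The learner returns the same pair $(f,\kappa)$ for all targets in $V_S$. Put
$$q_S(x)=\mu\{g\in V_S:g(x)\ne h^*(x)\}.$$
Whether or not $f(x)=h^*(x)$,
$$\mathbf 1\{f(x)\ne h^*(x)\}+\mu\{g\in V_S:g(x)\ne f(x)\}\ge q_S(x).$$
By (1) and the identity $b(x,x')+b(x',x)=1$, the average risk is at least
$$\tfrac12\,\mathbb E\big[q_S(X)\,b(X,X')\big]\ \ge\ \tfrac14\,\mathbb E\min\{q_S(X),q_S(X')\}.$$

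Fix $x,x'$ with $q(x),q(x')>0$. Since $0\le q_S\le q$,
$$\min\{q_S(x),q_S(x')\}\ge\min\{q(x),q(x')\}\cdot\frac{q_S(x)}{q(x)}\cdot\frac{q_S(x')}{q(x')}.$$
Draw $g$ and $g'$ independently from $\mu$, conditioned to differ from $h^*$ at $x$ and at $x'$ respectively. The expectation over $S$ of the product of the two ratios is $\Pr(g,g'\in V_S)$. This is at least $(1-2/n)^n\ge1/16$. Taking the supremum over $\mu$ proves the first claim.

For the second claim, let the target be $h$ or $h^*$ with equal probability. They label the sample identically with probability at least $(1-1/n)^n\ge1/4$. In that case the average error is at least $\rho(h,h^*)/2$. $\square$

### A.2 Detailed proof of Theorem 2

**Lemma 4 (a hidden point).** *Let $(h_0,S,Q)$ have width $\Lambda$, with $|S|\le n/3$. Suppose that $0<r\le D\le1/4$ and*
$$(N+m)\,r+ND/\Lambda\le1/20.$$
*For each $x$ in the support of $Q$, choose $h_x\in V_S$ with $h_x(x)\ne h_0(x)$, and set*
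$$P_x=(1-D-r)\,\mathrm{Unif}(S)+D\,Q+r\,\delta_x.$$

*(i) Let $h\in\mathcal H$. Suppose that every classifier agreeing with $h$ on $S$ differs from $h$ on $Q$-mass at most $2/\Lambda$. Then $\Psi_n(P_x,h)\le r^2+6D^2/\Lambda$. The hypothesis holds for every $h\in V_S$.*

*(ii) For every learner with $N$ noise-free labeled examples and $m$ unlabeled examples, there are $x$ and $h\in\{h_0,h_x\}$ such that, on the instance $(P_x,h)$, we have $\mathrm{AURC}\ge rD/4$ with probability at least $1/5$.*

*Proof.* (i) Each point of $S$ has mass at least $1/(2|S|)>1/n$. Every member of $B(h,1/n)$ therefore agrees with $h$ on $S$. For any $\mu$ on this ball, $q_\mu$ vanishes on $S$ and $\mathbb E_Qq_\mu\le2/\Lambda$.

Expand $\mathbb E\min\{q_\mu(X),q_\mu(X')\}$ over the components of $P_x$. Terms involving $\mathrm{Unif}(S)$ vanish. The term $\delta_x\times\delta_x$ contributes at most $r^2$. The remaining terms involve $Q$ and have total weight $D^2+2Dr\le3D^2$. This proves the bound. The last assertion follows from the triangle inequality through $h_0$.

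(ii) Draw $x\sim Q$, and choose $h$ from $\{h_0,h_x\}$ by a fair coin. Couple the learner's sample with a *null sample*, drawn from $(1-D)\mathrm{Unif}(S)+DQ$ and labeled by $h_0$. The null sample is independent of $(x,h)$.

The two samples can differ only if the component $\delta_x$ is used, or if a labeled draw from $Q$ falls in $\{h\ne h_0\}$. This has probability at most $(N+m)r+ND/\Lambda\le1/20$.

Let $(f,\kappa)$ be the output on the null sample. With probability at least $1/2$ over $x$,
$$Q\{z:\kappa(z)\le\kappa(x)\}\ge1/2.$$
Given $x$, the coin makes $f(x)\ne h(x)$ with probability at least $1/2$. When both events occur, $L_h(f,\kappa)\ge rD/2$ under $P_x$, so (1) gives $\mathrm{AURC}\ge rD/4$.

The actual output therefore has this AURC with probability at least $1/4-1/20=1/5$. Some fixed $(x,h)$ attains at least this probability. $\square$

**Proof of Theorem 2(a).** Choose a triple with $|S|\le n/3$ and width $\Lambda\ge M/2$. Apply Lemma 4 with
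$$m=0,\qquad D=\frac1{40(N+n)},\qquad r=\frac D{\sqrt\Lambda}.$$
On the resulting instance, Theorem 1(a) gives $R_n^*\le168D^2/\Lambda$. With probability at least $1/5$,
$$\mathrm{AURC}\ge\frac{D^2}{4\sqrt\Lambda}\ge\frac{\sqrt\Lambda}{672}R_n^*\ge\frac{\sqrt M}{1000}R_n^*.$$
Moreover $0<\rho(h_0,h_x)\le2D\le1/n$. Taking $\mu$ to be a point mass on the other of these two classifiers shows that $\Psi_n>0$, and hence $R_n^*>0$. $\square$

**Proof of Theorem 2(b).** Let $B_0=B(h^*,1/(8s))$ and $D=P(\mathrm{DIS}(B_0))$. Since $s\ge n$, we have $B_0\subseteq B(h^*,1/n)$. By Lemma 1, with probability at least $1-\delta$ we have $h^*\in V\subseteq B_0$. Work on this event.

All mistakes of $f$ lie in $\mathrm{DIS}(V)$. This is the lowest level set of $\kappa$, and its mass $D'$ is at most $D$. Since $\int_{1-D'}^1\ln(1/u)\,du\le D'^2$,
$$\mathrm{AURC}(f,\kappa)\le\rho(f,h^*)\,D\le\sqrt{\Psi_n}\,D.\tag{6}$$
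The last step takes $\mu=\delta_f$ in Definition 2.2. As $D\le1$ and $\Psi_n\le64R_n^*$, we obtain the bound $8\sqrt{R_n^*}$.

For the other bound, write $M=M(s)$ and assume that $D>0$ and $M<\infty$. We show that $D^2\le48M\Psi_n$.

Draw a set $S$ of $s$ independent points from $P$, and define $V_S$ with $h_0=h^*$. Call $S$ *good* if $V_S\subseteq B(h^*,1/n)$. By (2), $S$ is good with probability at least $3/4$.

Each $x\in\mathrm{DIS}(B_0)$ has a witness in $B_0$ that differs from $h^*$ at $x$. This witness belongs to $V_S$ with probability at least $7/8$. Therefore
$$\mathbb E\big[\mathbf 1\{S\text{ good}\}\,P(\mathrm{DIS}(V_S))\big]\ge\big(\tfrac78-\tfrac14\big)D.$$
Fix a good $S$ with $D_S:=P(\mathrm{DIS}(V_S))\ge D/2$.

Every distribution $Q$ on $\mathrm{DIS}(V_S)$ satisfies $\sup_{h\in V_S}Q(h\ne h^*)\ge1/M$. For finitely supported $Q$ this is the definition of $M$. For general $Q$ it follows by passing to empirical distributions, which converge uniformly by (2).

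Now cover $\mathrm{DIS}(V_S)$ greedily by sets $\{h\ne h^*\}$ with $h\in V_S$. While the uncovered part has mass at least $D_S/2$, apply the preceding statement to $P$ conditioned on that part. It gives a set covering new mass at least $D_S/(4M)$. After at most $\lceil2M\rceil\le3M$ choices, mass at least $D_S/2$ is covered.

Let $\mu$ be uniform on the chosen classifiers, which lie in $B(h^*,1/n)$. Then $q_\mu\ge1/(3M)$ on a set of mass at least $D/4$. Hence $\Psi_n\ge D^2/(48M)$. By (6),
$$\mathrm{AURC}\le7\sqrt M\,\Psi_n\le448\sqrt M\,R_n^*.\qquad\square$$

### A.3 Detailed proof of Theorem 3

We use two classical facts (McMullen, 1970; Ziegler, 1995, Chapter 8).

- A polytope of dimension at most $k$ with at most $s$ facets has $O_k(s^{\lfloor k/2\rfloor})$ faces.
- For $k\ge2$ and $s>k$, the cyclic polytope with $s$ vertices in $\mathbb R^k$ has $\Omega_k(s^{\lfloor k/2\rfloor})$ facets.

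**Lower bound.** The bound $M(s)\ge1$ handles $k=1$ and $s\le k$. Otherwise, let $S$ be the vertex set of a cyclic polytope $\Pi$ with $s$ vertices, and let $h_0\equiv0$.

The midpoint of the centroids of two distinct facets lies in the interior of $\Pi$. Move each centroid slightly outward along its facet normal. For a small enough displacement, the new points are distinct and lie outside $\Pi$, while all their pairwise midpoints remain in $\Pi$.

Each new point can be separated from $\Pi$, so it belongs to $\mathrm{DIS}(V_S)$. A halfspace containing two new points contains their midpoint, and hence a vertex of $\Pi$. Thus every member of $V_S$ flips at most one new point. If $Q$ is uniform on the new points, the width equals the number of facets.

**Upper bound.** Fix a triple $(h_0,S,Q)$ with $|S|\le s$. Write $\tilde x=(x,1)$, and represent classifiers by vectors $\theta\in\mathbb R^{k+1}$, with $\theta_0$ representing $h_0$. The members of $V_S$ correspond to
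$$\Theta=\big\{\theta:\ \langle\theta,\tilde z\rangle>0\text{ if }h_0(z)=1,\ \ \langle\theta,\tilde z\rangle\le0\text{ if }h_0(z)=0,\ \text{ for all }z\in S\big\}.$$
Let $\mathcal K$ be the cone obtained by making these inequalities weak. Modulo its lineality space, $\mathcal K$ is either trivial or a cone over a polytope of dimension at most $k$ with at most $s$ facets. It therefore has $O_k(s^{\lfloor k/2\rfloor})$ faces, and a conic generating set of the same order.

Each relatively open face is determined by its tight constraints, so it is contained in $\Theta$ or disjoint from it. Form a list containing:

- one vector from each relatively open face contained in $\Theta$;
- the vector $v+\epsilon\theta_0$ for each generator $v$, where $\epsilon>0$ is small.

All listed vectors lie in $\Theta$. We claim that every $x$ in the support of $Q$ is flipped by one of them. Let $\theta\in\Theta$ flip $x$.

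If $h_0(x)=0$, then $\langle\theta,\tilde x\rangle>0$. Some generator $v$ then has $\langle v,\tilde x\rangle>0$, and $v+\epsilon\theta_0$ flips $x$ for small $\epsilon$. The same argument applies if $h_0(x)=1$ and some generator has $\langle v,\tilde x\rangle<0$.

In the remaining case $h_0(x)=1$, and $\langle\cdot,\tilde x\rangle$ is nonnegative on $\mathcal K$ and vanishes at $\theta$. It then vanishes on the relatively open face containing $\theta$. The listed vector from that face flips $x$.

Since $Q$ has finite support, one $\epsilon$ works for all $x$. Some listed classifier therefore flips $Q$-mass at least the reciprocal of the length of the list. This gives $\Lambda=O_k(s^{\lfloor k/2\rfloor})$.

The last sentence of the theorem follows from Theorem 2 with $d=k+1$. $\square$

### A.4 Detailed proof of the corollaries

**Corollary 4(a).** For $m\ge N$, apply Theorem 1 with $\delta=n^{-2}$ and use $\mathrm{AURC}\le1$ on the failure event. For $m<N$, return $f$ with a constant score. Its AURC equals its error, whose expectation is $O(\ln N/N)$ by Lemma 1 with $\delta=1/N$.

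For the lower bound, Theorem 3 gives a triple with $|S|\le n/3$ and $\Lambda\ge cn^2\ge10N$. Apply Lemma 4 with $D=1/4$ and $r=1/(40(N+m))$. The resulting instances have
$$R_n^*\le24\,(r^2+6D^2/\Lambda)\le C/n^2.$$
On one of them, the expected AURC is at least $rD/20\ge c/(N+m)$. $\square$

**Corollary 4(b).** Let $S$ consist of $s=\lfloor n/3\rfloor$ equally spaced points on a circle. Let $Q$ be uniform on the midpoints of the $s$ arcs between them, and let $h_0\equiv0$. A linear classifier labels the circle by two complementary connected sets. Each member of $V_S$ therefore flips at most one midpoint. Every midpoint is flipped by some member, so $\Lambda=s$.

Any two linear classifiers that agree on $S$ differ on at most two midpoints. If both labels occur on $S$, they can differ only in the two arcs where the label changes. If only one label occurs, each classifier gives the other label to at most one midpoint. So Lemma 4(i) applies to every linear target.

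Take $r=1/(40N)$ and $D=r\sqrt s$, and use the family $\{P_x\}$. For every target, $R_n^*\le168r^2$. Theorem 1 with $\delta=N^{-2}$ gives the upper bound. Lemma 4(ii) with $m=0$ gives expected AURC at least $rD/20\ge c\sqrt n/N^2$ for every supervised learner. $\square$

**Corollary 5.** Given a triple, choose a minimal family in $V_S$ whose sets $\{h\ne h_0\}$ cover the support of $Q$. Each member covers a point that no other member covers. These classifiers and points form a star, so there are at most $\mathfrak s$ of them. One of them covers $Q$-mass at least $1/\mathfrak s$.

Now suppose $\mathfrak s=\infty$. Take a star with $2s$ points, and let $P$ be uniform on them. By (2), there is a sample $S$ of size $s$ such that every $h\in V_S$ has $P(h\ne h_0)\le4\gamma(s,1/2)$. At least $s$ points of the star are unsampled, and all of these lie in $\mathrm{DIS}(V_S)$. Their uniform distribution satisfies $Q\le2P$. Its width is therefore at least $1/(8\gamma(s,1/2))\ge cs/(d\ln2s)$. $\square$
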